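# Minimizing Matrix Functions over Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a commutative Artinian ring and let $f(x)=\prod_{i=1}^n A_i(x_i)$ be a matrix function over $R$. When $R$ is a field, all dimensions of the matrices $A_i$ can be minimized at once, and the minima are the ranks of the Hankel matrices of $f$. We determine the rings over which this remains true. Call $R$ *thin* if the maximal ideal of each local factor of $R$ is principal or has square zero. We prove the following.

1. Every matrix function over $R$ has a representation that is smallest at every level if and only if $R$ is thin.
2. Over a fixed finite thin ring, such a representation can be computed, and can be learned from equivalence and substitution queries, in polynomial time.
3. Over every other finite commutative ring, it is NP-complete to decide whether the width of a given representation can be lowered by one. Proper learning in polynomial time is then impossible unless P = NP.

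The algorithm rests on noncommutative rank. The lower bounds rest on a matrix whose rank can be exploited only a bounded number of times in one computation.

**Keywords:** Proper learning; Automata over rings; Minimization; Inner rank; Noncommutative rank.

## 1 Introduction

Bshouty, Tamon and Wilson [BTW98] proved that matrix functions over a commutative Artinian ring $R$ are learnable from equivalence and substitution queries. Their hypothesis can be larger than the target. On a level where the target has dimension $m$, their bound allows $l(R)m$ independent nodes, where $l(R)$ is the length of $R$. They also define the size of the target through a representation that minimizes the *sum* of the dimensions. Over a field this choice is immaterial, since one representation is best on every level. We ask over which rings such a representation exists, and over which rings a learner can match the width of the target.

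Let $X$ be a finite alphabet. A *representation* of $f:X^n\to R$ is an identity

$$f(x)=A_1(x_1)\cdots A_n(x_n),\qquad A_i:X\to R^{m_{i-1}\times m_i},\quad m_0=m_n=1 .$$

We call $m_j$ the *width at level $j$*, and $\max_j m_j$ the *width*. The *Hankel matrix* $H_j(f)$ has entry $f(ps)$ in row $p\in X^j$ and column $s\in X^{n-j}$. The *inner rank* $\rho(H)$ of a matrix is the least $r$ such that $H=UV$, where $U$ has $r$ columns.

Every representation satisfies $m_j\ge\rho(H_j(f))$. Equality can be reached at any one level, by joining the tree of all prefixes to the tree of all suffixes through a factorization of $H_j(f)$. We call a representation *tight* if equality holds for all $0<j<n$.

Our results are as follows.

- All matrix functions over $R$ have tight representations if and only if $R$ is thin (Theorems 5.1 and 6.1).
- For a fixed finite $R$, minimizing the width is in polynomial time if $R$ is thin and is NP-hard otherwise, even for $X=\{0,1\}$ (Theorems 5.2 and 7.1).
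- Unless P = NP, matrix functions over a finite commutative ring are properly learnable in polynomial time if and only if the ring is thin (Theorem 8.1).

For example, the finite quotients of $\mathbb Z$ are thin, and so are $\mathbb F_2[x,y]/(x,y)^2$ and $\mathbb Z_4[x]/(2x,x^2)$. The rings $\mathbb F_2[x,y]/(x^2,y^2)$, $\mathbb F_2[x,y]/(x,y)^3$ and $\mathbb Z_4[x]/(x^2)$ are not.

One might expect the dividing line to be the principal ideal rings. Over any other Artinian ring, the rows of a Hankel matrix can need more generators than its inner rank, so a hypothesis built from those rows can be too wide. When the maximal ideal has square zero, we avoid this loss by adding states that are not combinations of rows and that are computed correctly only modulo the maximal ideal.

Sections 2 to 4 give the learning model, earlier work and the algebra we use. Section 5 treats thin rings. Section 6 shows that tight representations fail to exist over all other rings, and Section 7 turns this failure into NP-hardness. Section 8 applies the results to learning.

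## 2 The Learning Model

We use the exact model of Angluin [A88]. A *substitution query* returns the value of the target $f$ at a chosen point. An *equivalence query* submits a hypothesis $h$ and returns either YES or a point where $h$ and $f$ differ. If $f$ has a representation of width $m$, a polynomial time learner must finish in time polynomial in $n$, $m$ and $|X|$. The learner is *proper* if its final hypothesis is a representation of width at most $m$.

Our algorithm is not told $m$, and all of its hypotheses have width at most $m$. Our lower bound holds even if the learner is told $m$ and its intermediate hypotheses are arbitrary matrix functions.

## 3 A Review of Minimization Results

Over a field, the smallest automaton for a function has as many states as the rank of its Hankel matrix [CP71, F74]. Nisan [N91] proved the corresponding statement for each level of a branching program. The learner of [BBBKV00] returns a smallest automaton. Nisan's characterization is known to fail for monotone programs [FMST19].

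The results for fields extend to principal ideal domains, where a submodule needs no more generators than a module containing it (see [BR11]). Section 5.1 is this classical argument. Learning over such domains is studied in [HKRS20, BCSW24]. Over number rings, Aristote et al. [AGPS25] learn an automaton with at most one extra state, and show that deciding minimality is at least as hard as the principal ideal problem.

Less is known in the presence of zero divisors. The closest work we know is that of Kostolányi [K23]. He uses elements with $st\ne0\ne s't'$ and $st'=s't=0$ to build automata smaller than any equivalent bideterministic one. The same configuration is Case 2 of Lemma 6.1. We know of no earlier classification of the Artinian rings that admit tight representations, or of the finite rings that admit efficient minimization.

Fortin and Reutenauer [FR04] expressed the noncommutative rank of a matrix of linear forms through the optimization problem below. It was solved in polynomial time over arbitrary fields by Ivanyos, Qiao and Subrahmanyam [IQS18]. We use the version of Hamada and Hirai, which needs no assumption on the size of the field.

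**Fact 3.1** [HH21] *Fix a finite field. Given a list of bilinear forms on $U\times W$, one can find in polynomial time subspaces $U'\subseteq U$ and $W'\subseteq W$ such that all the forms vanish on $U'\times W'$ and $\dim U'+\dim W'$ is as large as possible.*

## 4 Algebraic Definitions

All rings are commutative with identity. An Artinian ring is a finite product of local rings. A representation over the product is a tuple of representations over the factors, padded with zeros to common dimensions. Likewise, inner rank is the maximum of the inner ranks over the factors.

It therefore suffices to prove the positive results for each factor. The negative results pass from one factor to the product by making the function zero in the other factors. **Until Section 8, $R$ is local Artinian**, with maximal ideal $\mathfrak m$ and residue field $k$. A bar denotes reduction modulo $\mathfrak m$. Constants may depend on $R$.

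If $\mathfrak m$ is principal then all ideals are principal, and $R$ is called a *chain ring*. We use the standard fact that a direct summand of $R^m$ is free. In particular, an idempotent matrix whose reduction has rank $r$ can be written $PP'$ with $P'P=I_r$.

**Lemma 4.1**

1. *Suppose $\mathfrak m^\lambda=0$. A product of $\lambda$ matrices whose reductions have rank at most $r$ has inner rank at most $\lambda r$.*
2. *Let $P_1,\dots,P_c$ be block upper triangular matrices over $k$, with the same $c$ diagonal block sizes. Then $\operatorname{rank}(P_1\cdots P_c)$ is at most the sum over $i$ of the rank of the $i$th diagonal block of $P_i$.*

**Proof** For the first part write $W_i=W_i'+W_i''$ with $\rho(W_i')\le r$ and $\overline{W_i''}=0$. Since $W_1''\cdots W_\lambda''=0$,

$$W_1\cdots W_\lambda=\sum_i W_1''\cdots W_{i-1}''\,W_i'\,W_{i+1}\cdots W_\lambda .$$

For the second part, the product

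$$\begin{pmatrix}a&b\\0&d\end{pmatrix}\begin{pmatrix}a'&b'\\0&d'\end{pmatrix}=\begin{pmatrix}a\\0\end{pmatrix}\begin{pmatrix}a'&b'\end{pmatrix}+\begin{pmatrix}b\\d\end{pmatrix}\begin{pmatrix}0&d'\end{pmatrix}$$

has rank at most $\operatorname{rank}a+\operatorname{rank}d'$. Apply this to $P_1$ and $P_2\cdots P_c$, and use induction. ■

Given a representation, write $u(p)$ for the row vector obtained by multiplying the matrices along a prefix $p$. Write $v(s)$ for the column vector of a suffix $s$.

**Lemma 4.2** *Fix a finite ring, not necessarily local. From a representation one can compute in polynomial time sets $P_j\subseteq X^j$ and $S_j\subseteq X^{n-j}$ whose vectors generate, respectively, the modules generated by all $u(p)$ and all $v(s)$ at level $j$. One can also test two representations for equivalence, and find a counterexample, in polynomial time.*

**Proof** Linear systems over a fixed finite ring are systems of congruences and are solvable in polynomial time. Scan $P_{j-1}X$, and keep a prefix if its vector is not generated by those already kept. At most $l(R)m_j$ prefixes are kept. Suffixes are treated symmetrically. A function is zero exactly when it vanishes on $P_n$. Apply this to the difference of the two given functions. ■

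## 5 Minimization over Thin Rings

**Theorem 5.1** *Every matrix function over a thin ring has a tight representation.*

Let $Q_j$ be the module generated by the rows of $H_j(f)$. Its members are functions on $X^{n-j}$. For $a\in X$ put $(\partial_ag)(s)=g(as)$. Then $\partial_aQ_j\subseteq Q_{j+1}$.

### 5.1 Chain Rings

The module $Q_j$ lies in a module with $\rho(H_j(f))$ generators. Over a chain ring it therefore has a generating set of at most that size. Take these generators as the states of level $j$, with the single state $f$ at level $0$ and the single state $1$ at level $n$. Let the rows of $A_j(a)$ express $\partial_a$ of each state of level $j-1$ in terms of the states of level $j$. This representation is tight.

### 5.2 Rings with $\mathfrak m^2=0$

Now $\mathfrak m$ is a vector space over $k$. Fix $0<j<n$, and let $S=X^{n-j}$ and $Q_j^\circ=Q_j\cap\mathfrak m^S$. For a subspace $Z\subseteq k^S$, write $\mathfrak mZ$ for the subspace $\mathfrak m\otimes_kZ$ of $\mathfrak m^S$. When $Z\supseteq\bar Q_j$, define

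$$\gamma_j(Z)=\dim Z+\dim Q_j^\circ-\dim(Q_j^\circ\cap\mathfrak mZ).$$

**Claim 1** *The minimum of $\gamma_j$ is at most $\rho(H_j(f))$.*

**Proof** Let $H_j(f)=UV$, where $V$ has $r$ rows, and let $Z$ be the row space of $\bar V$. Then $Z\supseteq\bar Q_j$. After a change of basis in $R^r$, the first $\dim Z$ rows of $V$ reduce to a basis of $Z$ and the others reduce to zero. Write a member of $Q_j^\circ$ as a combination of the rows of $V$. Its coefficients on the first rows must lie in $\mathfrak m$. So $Q_j^\circ$ is contained in the sum of $\mathfrak mZ$ and the span of the other $r-\dim Z$ rows. This gives $\gamma_j(Z)\le r$. ■

The next claim is the uncrossing argument familiar from the theory of Harder–Narasimhan filtrations.

**Claim 2** *If $Z$ minimizes $\gamma_j$ and $Z'$ minimizes $\gamma_{j+1}$, then $Z\cap\partial_a^{-1}Z'$ minimizes $\gamma_j$.*

**Proof** Put $Z_1=Z\cap\partial_a^{-1}Z'$ and $Z_2=Z'+\partial_aZ$. These contain $\bar Q_j$ and $\bar Q_{j+1}$, respectively. The map $\partial_a$ induces an isomorphism $Z/Z_1\to Z_2/Z'$, and hence an isomorphism $\mathfrak mZ/\mathfrak mZ_1\to\mathfrak mZ_2/\mathfrak mZ'$. The latter restricts to an injection

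$$\frac{Q_j^\circ\cap\mathfrak mZ}{Q_j^\circ\cap\mathfrak mZ_1}\longrightarrow\frac{Q_{j+1}^\circ\cap\mathfrak mZ_2}{Q_{j+1}^\circ\cap\mathfrak mZ'} .$$

Comparing dimensions gives $\gamma_j(Z_1)+\gamma_{j+1}(Z_2)\le\gamma_j(Z)+\gamma_{j+1}(Z')$. So $Z_1$ and $Z_2$ are both minimizers. ■

Choose a minimizer $Z_j$ at each level. For $j=n-2,\dots,1$, replace $Z_j$ by its intersection with all the spaces $\partial_a^{-1}Z_{j+1}$. By Claim 2 we obtain minimizers with $\partial_aZ_j\subseteq Z_{j+1}$ for every $a$.

Level $j$ gets $\gamma_j(Z_j)$ states, of three kinds:

1. members of $Q_j$ whose reductions form a basis of $\bar Q_j$;
2. *auxiliary* functions in $R^S$ whose reductions extend this to a basis of $Z_j$;
3. members of $Q_j^\circ$ that form a basis modulo $Q_j^\circ\cap\mathfrak mZ_j$.

Level $0$ has the single state $f$. Call a combination of states *safe* if its coefficients on auxiliary states lie in $\mathfrak m$. Every member of $Q_j$ is a safe combination. Indeed, subtracting states of the first kind moves it into $Q_j^\circ$, and subtracting states of the third kind then moves it into $\mathfrak mZ_j$.

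For $j<n$, define the row of $A_j(a)$ belonging to a state $g$ of level $j-1$ as follows.

- If $g$ is not auxiliary, it is a safe combination equal to $\partial_ag$.
- If $g$ is auxiliary, it is any combination congruent to $\partial_ag$ modulo $\mathfrak m$. One exists because $\partial_aZ_{j-1}\subseteq Z_j$.

The column $A_n(a)$ lists the values at $a$ of the states of level $n-1$.

Suppose $u$ is a safe combination equal to $g$ at level $j-1$, with $j<n$. The rows of $A_j(a)$ for auxiliary states are wrong only by functions with values in $\mathfrak m$, and $u$ multiplies them by elements of $\mathfrak m$. Since $\mathfrak m^2=0$, the combination $uA_j(a)$ equals $\partial_ag$ exactly. It is also safe.

By induction the matrices represent $f$. By Claim 1 the representation is tight. This proves Theorem 5.1. ■

### 5.3 Time Complexity

**Theorem 5.2** *Over a fixed finite thin ring, a tight representation can be computed from any given representation in polynomial time.*

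**Proof** Compute the sets of Lemma 4.2, and let $T_j$ be the module generated by the vectors $v(s)$ at level $j$. Each member of $Q_j$ has the form $s\mapsto\varphi(v(s))$ for an $R$-linear map $\varphi$ on $T_j$. We store such a function by its values on $S_j$. Its other values, and hence its images under $\partial_a$, are found by solving linear systems.

Over a chain ring, delete redundant rows from those indexed by $P_j$. By Nakayama's lemma the result is a smallest generating set of $Q_j$.

Suppose $\mathfrak m^2=0$. Let $Y_j$ be the space of functions $s\mapsto\varphi(v(s))$ with $\varphi\in\operatorname{Hom}_R(T_j,k)$, stored in the same way. We have

$$\partial_aY_j\subseteq Y_{j+1},\qquad \bar Q_j\subseteq Y_j,\qquad Q_j^\circ\subseteq\mathfrak mY_j .$$

Thus $\gamma_j(Z\cap Y_j)\le\gamma_j(Z)$, and we may minimize over subspaces of $Y_j$.

Consider the bilinear map $Q_j^\circ\times(Y_j/\bar Q_j)^*\to\mathfrak m$ that sends $(\sum_i\varepsilon_i\otimes y_i,\ \xi)$ to $\sum_i\varepsilon_i\xi(y_i)$. If $W'$ is the annihilator of $Z$, the largest $U'$ such that the map vanishes on $U'\times W'$ is $Q_j^\circ\cap\mathfrak mZ$. For this pair,

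$$\gamma_j(Z)=\dim Y_j+\dim Q_j^\circ-\dim U'-\dim W' .$$

So Fact 3.1, applied to the coordinates of the map, finds a minimizer. The rest of the construction is linear algebra, and it needs the auxiliary states only modulo $\mathfrak m$. ■

## 6 Rings without Tight Representations

In this section and the next, $\mathfrak m$ is not principal and $\mathfrak m^2\ne0$. We first find a $q\times q$ matrix $H$ of inner rank less than $q$, and a matrix $C$ commuting with it. We then show that a long computation of $C^{x_1+\cdots+x_\ell}H$ needs width $q$.

### 6.1 A Matrix of Deficient Rank

**Definition 1** A *block* of size $d$ is a pair $(G,C)$ of commuting $d\times d$ matrices with the following properties.

1. The entries of $G$ lie in $\mathfrak m$, and the minimal polynomial of $\bar C$ is irreducible. Let $\delta$ be its degree.
2. There is an ideal $J\subseteq\mathfrak m$ with $\mathfrak mG\equiv0\pmod J$ for which the following holds. Let $\mathcal U$ be a $\bar C$-invariant space of rows and $\mathcal W$ a $\bar C$-invariant space of columns over $k$, with $\mathcal UG\mathcal W\equiv0\pmod{\mathfrak m^2}$. Let $\sigma=\operatorname{codim}\mathcal U+\operatorname{codim}\mathcal W$. Then

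$$\sigma\ge d,\qquad\text{or}\qquad \sigma\ge d-\delta\ \text{ and }\ \mathcal UG\mathcal W\not\equiv0\pmod J .$$

The congruences make sense because $\mathfrak mG$ vanishes modulo both ideals.

**Lemma 6.1** *There is a pair $(H,C)$ of $q\times q$ matrices with $\rho(H)\le q-1$ that is either a block, or a direct sum of two blocks with different minimal polynomials.*

**Proof** We use the fact that $\sigma\ge r$ whenever a matrix of rank $r$ over $k$ vanishes on $\mathcal U\times\mathcal W$.

*Case 1: $\mathfrak m^2\not\subseteq tR$ for some $t\in\mathfrak m\setminus\mathfrak m^2$.*

Let $s\ge2$ be largest with $\mathfrak m^s\not\subseteq tR$. Choose $p\in\mathfrak m$ and $z\in\mathfrak m^{s-1}$ with $c=pz\notin tR$. Then $pc=wt$ for some $w$, and $w\in\mathfrak m$ because $t\notin\mathfrak m^2$. Put $c'=wz\in\mathfrak m^s$ and

$$G_1=\begin{pmatrix}c&c'&0&0\\t&c&0&0\\0&t&c&c'\\0&0&t&c\end{pmatrix},\qquad G_2=\begin{pmatrix}t&z&0\\0&t&z\\0&0&t\end{pmatrix}.$$

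Apply to the entries a linear functional on $\mathfrak m/\mathfrak m^2$ that sends $t$ to $1$. This makes $G_2$ invertible, so $(G_2,I)$ is a block with $J=\mathfrak m^2$.

The same functional gives $G_1$ rank $3$, so $\sigma\ge3$ for $G_1$. Modulo $J=tR$, the entries of $G_1$ are killed by $\mathfrak m$ and so span a vector space over $k$. A functional on this space that sends $c$ to $1$ makes $G_1$ invertible. Hence $\mathcal UG_1\mathcal W\equiv0\pmod J$ forces $\sigma\ge4$, and $(G_1,0)$ is a block.

Let $H=G_1\oplus G_2$, with rows $a_1,\dots,a_4,b_1,b_2,b_3$. Put

$$y_1=(1,0,0,0,p,0,0),\quad y_2=(0,1,0,0,0,1,0),\quad y_3=(0,0,p,w,0,0,1).$$

Then

$$\begin{aligned}a_1+wb_1&=cy_1+c'y_2,& a_2+pb_1&=ty_1+cy_2,\\ a_3+b_2&=ty_2+zy_3,& pa_4+b_3&=ty_3 .\end{aligned}$$

So the six vectors $y_1,y_2,y_3,a_4,b_1,b_2$ generate all seven rows, and $\rho(H)\le6$.

If Case 1 does not apply, then $t\mathfrak m=\mathfrak m^2$ for all $t\in\mathfrak m\setminus\mathfrak m^2$. Let $s\ge2$ be largest with $\mathfrak m^s\ne0$. Multiplication by any such $t$ is a $k$-linear surjection $\mathfrak m^{s-1}/\mathfrak m^s\to\mathfrak m^s$. Choose $x,y\in\mathfrak m$ that are linearly independent modulo $\mathfrak m^2$.

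*Case 2: The surjections given by $x$ and $y$ have different kernels.*

The kernels have equal dimension, so neither contains the other. Choose $z_1,z_2\in\mathfrak m^{s-1}$ with $z_1y=z_2x=0$ and $z_1x\ne0\ne z_2y$. Then

$$H=\begin{pmatrix}z_1\\z_2\end{pmatrix}\begin{pmatrix}x&y\end{pmatrix}=\begin{pmatrix}z_1x&0\\0&z_2y\end{pmatrix}$$

has inner rank $1$. With $C=\operatorname{diag}(0,1)$ it is a direct sum of two blocks of size $1$, each with $J=0$.

*Case 3: The two kernels are equal.*

Then $\theta(xz)=yz$ defines a linear map $\theta$ on $\mathfrak m^s$. It has no eigenvalue in $k$, because multiplication by $y-rx$ is onto for every $r\in R$. Let $\pi$ be an irreducible factor of its minimal polynomial. Its degree $q$ is at least $2$. Choose $w\ne0$ with $\pi(\theta)w=0$, and let $H_0=(\theta^{i+j}w)_{0\le i,j<q}$.

Write $\theta^jw=xz_j$. The first two rows of $H_0$ are $x$ and $y$ times the vector $(z_j)_j$, so $\rho(H_0)\le q-1$.

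Let $C$ lift the companion matrix of $\pi$, so that $CH_0=(\theta^{i+j+1}w)=H_0C^T$. A matrix over a field is similar to its transpose, so there is an invertible $Y$ with $\bar C^T\bar Y=\bar Y\bar C$. Since $\mathfrak mH_0=0$, the matrix $H=H_0Y$ commutes with $C$. The only $\bar C$-invariant subspaces are zero and the whole space, and $H\ne0$. Hence $(H,C)$ is a block with $J=0$ and $d=\delta=q$. ■

We fix such a pair $(H,C)$ from now on.

### 6.2 Programs and Ladders

The reduction in Section 7 uses $T$ copies of $H$, which we call *tracks*. Let $N=qT$, and let $\mathbf H$ be the direct sum of the copies. Let $E_g$ be the $N\times N$ projection onto track $g$. Let $C_g$ act as $C$ on track $g$ and as zero elsewhere.

Some tracks are declared *active*. The *letters* are $I$, all the $E_g$, and the $C_g$ for active $g$. They commute with each other and with $\mathbf H$.

**Definition 2** A *program* of length $\ell$ and width $m$ consists of $U\in R^{N\times m}$, $V\in R^{m\times N}$ and $m\times m$ matrices $A_j(D)$ such that, for all letters $D_1,\dots,D_\ell$,

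$$U A_1(D_1)\cdots A_\ell(D_\ell)V=D_1\cdots D_\ell\,\mathbf H. \tag{1}$$

A *ladder* is a sequence of $k$-vector spaces $B_j$, indexed by an interval of levels, together with a linear map $B_{j-1}\to B_j$ for each letter. Subladders, quotients and isomorphisms are defined level by level and must respect these maps. The reduction of a program modulo $\mathfrak m$ is a ladder with $B_j=k^m$.

Let $\Lambda$ be the $k$-algebra generated by the reductions of the letters. It is a product of fields, so its modules are semisimple. Each block of each active track contributes its own field, of degree $\delta$. A $\Lambda$-module $M$ defines a *constant* ladder, with $M$ at every level and each letter acting as it does on $M$.

**Definition 3** A ladder *carries* a $\Lambda$-module $M$ if it has a filtration by subladders in which certain factors, called *marked*, are isomorphic to constant ladders whose direct sum is $M$.

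All our filtrations have a bounded number of factors. A ladder that carries $M$ also carries every submodule of $M$, since we may split each marked factor in two. If a subladder carries $M_1$ and the quotient carries $M_2$, then the ladder carries $M_1\oplus M_2$.

A subladder of a constant ladder $M$ increases with $j$, because $I$ is a letter. It therefore changes at most $\dim M$ times. On an interval where it does not change, it is a submodule. We will pass to such intervals a bounded number of times, each time dividing the length by $O(m+N)$. We call this *shrinking*.

**Claim 3** *Suppose a ladder of dimensions at most $m$ carries both $M_1$ and $M_2$. After shrinking, it carries the module in which each simple module has the larger of its multiplicities in $M_1$ and $M_2$.*

**Proof** By the Schreier refinement theorem, the two filtrations have refinements with the same factors up to order and isomorphism. The number of factors is at most the product of the original numbers. Each marked factor is now filtered by a bounded number of subladders. Shrink until all of these are constant.

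In the first refinement, mark every factor that comes from a marked factor of either filtration. By semisimplicity, the direct sum of the marked factors contains a copy of $M_1$ and a copy of $M_2$. It therefore contains the stated module. ■

### 6.3 A Lower Bound on the Width

**Lemma 6.2** *There is a constant $\alpha$ with the following property. A program of width $m$ and length at least $\ell(m+N)^\alpha$ has $\ell$ consecutive positions on which its reduction carries $\bigoplus_{g\text{ active}}k^q$, by a filtration with at most $\alpha$ factors. In particular, $m$ is at least $q$ times the number of active tracks.*

**Proof** Let $B$ be the reduction of the program. Different blocks have different simple modules. So by Claim 3 it suffices to fix one block, with matrix $G$ of size $d$, and show that after shrinking $B$ carries $\bigoplus_{g\text{ active}}k^d$.

Keep only the rows of $U$ and the columns of $V$ that belong to this block in an active track. Equation (1) then holds with $\mathbf H$ replaced by a direct sum $\mathbf G$ of copies of $G$, and with the letters restricted accordingly.

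Let $\Gamma_j$ be the $R$-module generated by the pairs

$$\big(pD_1\cdots D_j,\ \ pUA_1(D_1)\cdots A_j(D_j)\big),$$

over all rows $p$ and all letters. Define $\Gamma_j'$ symmetrically, using columns and the positions after level $j$. The first coordinates of either module range over all vectors. By (1),

$$uv=p\,\mathbf G\,s\qquad\text{for }(p,u)\in\Gamma_j,\ (s,v)\in\Gamma'_j. \tag{2}$$

With $(p,u)$ ranging over $\Gamma_j$ and $(s,v)$ over $\Gamma'_j$, put

$$L_j=\{\bar u\},\qquad O_j=\{w\in k^m: w\bar v=0\text{ for all }v\},$$

$$\mathcal U_j=\{\bar p:\bar u=0\},\qquad \mathcal W_j=\{\bar s:\bar v=0\}.$$

Both $L$ and $O$ are subladders of $B$, and $L\subseteq O$ by (2). For each letter $D$ we have $\mathcal U_{j-1}\bar D\subseteq\mathcal U_j$ and $\bar D\mathcal W_j\subseteq\mathcal W_{j-1}$. After shrinking, these spaces are therefore independent of $j$ and invariant under the letters. Call them $\mathcal U$ and $\mathcal W$. They split into $\bar C$-invariant parts $\mathcal U_g$ and $\mathcal W_g$, one for each active track. By (2), $\mathcal U_gG\mathcal W_g\equiv0\pmod{\mathfrak m^2}$.

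We examine $L$, $B/O$ and $O/L$ in turn.

*The ladder $L$.* The rule $\bar u\mapsto\bar p+\mathcal U$ maps $L$ onto the constant ladder $\bigoplus_gk^d/\mathcal U_g$. This contributes dimension $\operatorname{codim}\mathcal U_g$ to track $g$.

*The ladder $B/O$.* The space $B_j/O_j$ is dual to the space of the vectors $\bar v$. A row $y$ that annihilates $\mathcal W$ defines the functional $\bar v\mapsto y\bar s$. This embeds the constant ladder $\mathcal W^\perp$ in $B/O$, and contributes dimension $\operatorname{codim}\mathcal W_g$ to track $g$.

*The ladder $O/L$.* Let $\mathcal U^0=\{\bar p\in\mathcal U:\bar p\,\mathbf G\mathcal W\equiv0\pmod J\}$. This is a $\Lambda$-submodule of $\mathcal U$. Let $M_j=\{u:(p,u)\in\Gamma_j,\ \bar u=0\}$. By (2), the rule $u\mapsto\bar p+\mathcal U^0$ is a well-defined surjection $\psi:M_j\to\mathcal U/\mathcal U^0$, and it commutes with the letters.

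The ideal $\mathfrak a=\{r\in\mathfrak m:r\mathfrak m\subseteq J\}$ contains the entries of $G$. Choose ideals $\mathfrak m=\mathfrak a_0\supset\cdots\supset\mathfrak a_h=\mathfrak a$ with simple quotients, and put

$$F^i_j=\psi(M_j\cap\mathfrak a_iR^m).$$

Then $F^0=\mathcal U/\mathcal U^0$. Also $F^h=0$ by (2), since $u\in\mathfrak aR^m$ and $\bar v=0$ imply $uv\in J$. Shrink until every $F^i$ is constant.

Fix $i<h$ and $r\in\mathfrak a_i\setminus\mathfrak a_{i+1}$. The map $rw\mapsto\bar w$ identifies $\mathfrak a_iR^m/\mathfrak a_{i+1}R^m$ with $k^m$ and commutes with the letters. Let $B^i_j$ be the image of $M_j\cap\mathfrak a_iR^m$ under this map. Then $B^i$ is a subladder of $B$, and $\psi$ induces a surjection $B^i\to F^i/F^{i+1}$. We make two observations.

- If $(p,u)\in\Gamma_j$ then $(rp,ru)\in\Gamma_j$ and $\overline{rp}=0$. So $L$ lies in $B^i$ and in the kernel of the surjection.
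- If $rw\in M_j$ then (2) gives $rwv\in\mathfrak a\subseteq\mathfrak a_{i+1}$ for every $v$. Hence $\bar w\bar v=0$, and so $B^i\subseteq O$.

Thus each $F^i/F^{i+1}$ is a subquotient of $O/L$. By Claim 3, after shrinking, $O/L$ carries one copy of each simple module that occurs in $\mathcal U/\mathcal U^0$. This contributes dimension $\delta$ to every track $g$ with $\mathcal U_gG\mathcal W_g\not\equiv0\pmod J$.

By Definition 1, the three contributions to each active track total at least $d$. They are vector spaces over the field belonging to this block and track, so their sum contains a copy of $k^d$. ■

We now pass from programs to functions on $\{0,1\}$. Let $\Pi$ be the cyclic permutation matrix of order $N$, and let $e_1$ be the first unit row. For a list of letters $D_1,\dots,D_\ell$ define

$$f(y,x,z)=e_1\,\Pi^{y_1+\cdots+y_N}\,D_1^{x_1}\cdots D_\ell^{x_\ell}\,\mathbf H\,\Pi^{z_1+\cdots+z_N}\,e_1^T . \tag{3}$$

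This is a representation of width $N$. The variables $y$ and $z$ select an arbitrary row and column.

A *round* is a list of all letters other than $I$. Within a round, any one letter is selected by setting at most one variable to $1$. Suppose the list contains $r$ consecutive rounds, and some representation of $f$ has width at most $m$ on their levels. Setting the other variables of $x$ to $0$, and padding with zeros, gives a program of length $r$ and width $m$.

**Theorem 6.1** *If $R$ is not thin, some matrix function on $\{0,1\}^n$ has no tight representation.*

**Proof** Take one active track and a list of sufficiently many rounds. At each level inside $x$, including its two ends, the Hankel matrix of (3) factors through $H$. A tight representation would therefore give a long program of width $q-1$, contrary to Lemma 6.2. ■

## 7 Hardness of Minimization

Now let $R$ be finite. A track normally needs width $q$, but it can use width $q-1$ on a limited number of occasions. We let the tracks compete to supply these savings where they are required. The first step is to show that different tracks cannot share their states.

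### 7.1 Separating the Tracks

Fix any representation of a function (3). At a level $j$ inside $x$, let $\Phi_j$ be the module generated by the pairs

$$\big(e_1\Pi^{y_1+\cdots+y_N}D_1^{x_1}\cdots D_j^{x_j},\ \ u(y,x_1,\dots,x_j)\big).$$

A matrix $W$ *simulates* $D$ from level $i$ to level $j$ if $(p,u)\in\Phi_i$ implies $(pD,uW)\in\Phi_j$. Simulation respects sums, and it respects products over adjacent intervals. The product of the representation's matrices along an assignment simulates the corresponding product of letters. In particular, the all-zero assignment simulates $I$, so a simulation can be extended to any larger interval.

A *stretch* is a sequence of rounds with the same active tracks. All stretches have the same number of rounds, a sufficiently large polynomial in $N$.

**Lemma 7.1** *Suppose the representation has width at most $m\le N$ on a stretch. Let $\mathcal D$ be a set of at most three tracks that includes all inactive ones. Then there are integers $r_g$, for $g\in\mathcal D$, with*

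$$\sum_{g\in\mathcal D}r_g\le m-q(T-|\mathcal D|)$$

*such that $E_g$ is simulated across the stretch by a product $P_gP_g'$, where $P_g$ has $r_g$ columns. If $g$ is active, there is also a matrix $\Theta_g$ such that $P_g\Theta_g^aP_g'$ simulates $E_gC_g^a$ for every $a\ge0$.*

**Proof** Put $r=m-q(T-|\mathcal D|)\le3q$ and $E=\sum_{g\in\mathcal D}E_g$. View the stretch as a program, and apply Lemma 6.2 with only the tracks outside $\mathcal D$ counted as active. The marked factors have total dimension $m-r$. The matrix $A_j(E)=\sum_{g\in\mathcal D}A_j(E_g)$ simulates $E$, and its reduction is zero on the marked factors.

At a given level there are at most $(m+1)^\alpha$ possibilities for the list of dimensions of the factors. So we can choose any desired constant number of levels with the same list. Between consecutive chosen levels, multiply the matrices $A_j(E)$. In bases adapted to the filtration, these products have block triangular reductions whose marked diagonal blocks are zero.

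Group these products using Lemma 4.1(2), and then again using Lemma 4.1(1). We obtain any desired constant number of matrices $W_1,W_2,\dots$ on adjacent intervals such that

$$W_i\text{ simulates }E,\qquad\operatorname{rank}\bar W_i\le r,\qquad W_i=F_iF_i',$$

where $F_i$ has $b=3q\lambda$ columns and $\mathfrak m^\lambda=0$.

Let $\Delta_i$ be the module of pairs $(p,w)\in R^NE\oplus R^b$ for which $(p,wF_i')$ belongs to $\Phi$ at the end of $W_i$. The module $R^NE\oplus R^b$ has bounded cardinality. Hence $\Delta_i=\Delta_{i'}$ for some $i'\ge i+2$. Call this module $\Delta$.

Let $\Omega$ be the set of pairs $(D,Y)$ such that $D$ is $E$ times a polynomial in the letters, $Y\in R^{b\times b}$, and

$$(p,w)\in\Delta\ \Longrightarrow\ (pD,wY)\in\Delta .$$

This is a finite ring with identity $(E,I)$. The definitions give two facts.

- If $(D,Y)\in\Omega$, then $F_iYF_i'$ simulates $D$.
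- If $W$ simulates a letter or $E$, say $D$, from the end of $W_i$ to the start of $W_{i'}$, then $(DE,\,F_i'WF_{i'})\in\Omega$.

By the second fact, each $E_g$ with $g\in\mathcal D$ is the first coordinate of a member of $\Omega$. So is $C_g$, if $g\in\mathcal D$ is active. Taking $W=W_{i+1}\cdots W_{i'-1}$ also gives a member $(E,Y)$ with $\operatorname{rank}\bar Y\le r$.

Every element of a finite ring has an idempotent power. Let $\omega$ be such a power of $(E,Y)$. For each $g\in\mathcal D$ in turn, choose $\xi\in\Omega$ with first coordinate $E_g$, let $(E_g,Y_g)$ be an idempotent power of $\omega\xi\omega$, and subtract it from $\omega$. The $Y_g$ are orthogonal idempotents lying under the second coordinate of the original $\omega$. So the ranks $r_g$ of their reductions sum to at most $r$.

Write $Y_g=KK'$ with $K'K=I_{r_g}$, and put $P_g=F_iK$ and $P_g'=K'F_i'$. If $g$ is active, choose $(C_g,Y')\in\Omega$ and put $\Theta_g=K'Y'K$. Then $(E_gC_g^a,\,K\Theta_g^aK')\in\Omega$ for all $a\ge0$. The first fact gives the required simulations, which we extend across the stretch. ■

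### 7.2 Routes

**Definition 4** A *route* with $\nu$ savings is a sequence of $q\times q$ matrices $W_0,\Theta_0,W_1,\dots,W_\nu,\Theta_\nu,W_{\nu+1}$ such that $\rho(W_i)\le q-1$ for $1\le i\le\nu$, and

$$W_0\Theta_0^{a_0}W_1\Theta_1^{a_1}\cdots W_\nu\Theta_\nu^{a_\nu}W_{\nu+1}=C^{a_0+\cdots+a_\nu}H\qquad\text{for all }a_0,\dots,a_\nu\ge0 .$$

**Claim 4** *There is a largest number $\kappa$ of savings in a route, and $\kappa\ge1$.*

**Proof** The sequence $I,C,H,C,I$ is a route with one saving. Given a route with $\nu$ savings, factor $W_i=W_i'W_i''$ through $R^{q-1}$ for $1\le i\le\nu$. Put $U=W_0W_1'$ and $V=W_\nu''W_{\nu+1}$, and put $A_i(C^a)=W_i''\Theta_i^aW_{i+1}'$ for $a\in\{0,1\}$. This is a program of length $\nu-1$ and width $q-1$ for one active track. Lemma 6.2 bounds its length. ■

The number $\kappa$ depends only on $R$ and our fixed pair $(H,C)$, so it can be built into the reduction.

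### 7.3 The Reduction

**Theorem 7.1** *Let $R$ be a finite commutative ring that is not thin. Given a representation of width $m+1$ over $X=\{0,1\}$, it is NP-complete to decide whether the same function has a representation of width at most $m$.*

Membership in NP follows from Lemma 4.2. For hardness we use Tovey's theorem [T84] that satisfiability is NP-complete for formulas with at most three literals in each clause and at most three occurrences of each variable. After eliminating pure literals and renaming, each variable occurs once positively and once or twice negatively.

We take one track for each occurrence of a variable. A *rest* is a stretch in which all tracks are active. A *test* of a set $\mathcal D$ is a stretch in which exactly the tracks of $\mathcal D$ are inactive. We form the following groups of tests.

1. For each track $g$ there are $\kappa-1$ groups, each consisting of one test of $\{g\}$.
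2. For each clause there is a group consisting of one test of the set of its occurrences.
3. For each variable, with positive occurrence $g$, there is a group consisting of a test of $\{g,g'\}$ for each negative occurrence $g'$.

List the groups in any order, with a rest before and after each group. Insert one position with letter $I$, called a *junction*, between consecutive stretches and at both ends. Let $f$ be the function (3) for this list, which has polynomial length.

Call a representation of $f$ *good* if it has width at most $N$ everywhere and at most $N-1$ on all levels of tests.

**Claim 5** *If the formula is satisfiable, then $f$ has a good representation.*

**Proof** Fix a satisfying assignment and a route with $\kappa$ savings. Factor $W_i=W_i'W_i''$ as in Claim 4. We assign $\kappa$ intervals to each track $g$. Its tests of the first kind provide $\kappa-1$ of them. If the literal of $g$ is true, the remaining interval is the test of its clause. Otherwise it consists of the one or two consecutive tests of its variable that involve $g$. Every test is then assigned to some track, and each track is inactive throughout its intervals.

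Give track $g$ width $q-1$ in its intervals and width $q$ elsewhere. At a junction it uses the same matrix for both values of the variable:

- $W_0$ at the first junction and $W_{\kappa+1}$ at the last;
- $W_i'$ on entering its $i$th interval and $W_i''$ on leaving it;
- the identity at all other junctions.

At any other position, the value $0$ gives the identity. The value $1$ gives the identity if the letter is $E_g$. It gives $\Theta_i$ if the letter is $C_g$ and $i$ intervals have passed. It gives zero if the letter belongs to another track.

By Definition 4, the product of these matrices is the $g$th diagonal block of $D_1^{x_1}\cdots D_\ell^{x_\ell}\mathbf H$. Take the direct sum over all tracks, and attach the matrices for $y$ and $z$ from (3). The result is good. ■

**Claim 6** *If $f$ has a good representation, then the formula is satisfiable.*

**Proof** Apply Lemma 7.1 to each test of a set $\mathcal D$, with $m=N-1$. It gives $\sum_{g\in\mathcal D}r_g\le q|\mathcal D|-1$. So for some $g\in\mathcal D$, a matrix of inner rank at most $q-1$ simulates $E_g$ across the test. We say that $g$ *saves* at this test.

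Next apply the lemma to a rest, with $m=N$ and $\mathcal D=\{g\}$. It gives $r_g\le q$. After padding, we obtain a $q\times q$ matrix $\Theta$ and matrices $P,P'$ such that $P\Theta^aP'$ simulates $E_gC_g^a$ across the rest for all $a$.

Suppose $g$ saves in $\nu$ different groups. Choose one such test in each, together with rests before, between and after them. Multiply the simulating matrices in order, filling the gaps with all-zero assignments. The product simulates $E_gC_g^{a_0+\cdots+a_\nu}$ across all of $x$.

Multiply this product on the left by the vectors $u(y)$ that select the rows of track $g$, and on the right by the vectors $v(z)$ that select its columns. The result is $C^{a_0+\cdots+a_\nu}H$. Collecting the factors between successive matrices $\Theta$ gives a route with $\nu$ savings. Hence $\nu\le\kappa$.

Each track must save at its $\kappa-1$ tests of the first kind. So no track saves both at its clause and in the group of its variable.

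Set a variable to true exactly when its positive occurrence saves at its clause. Consider any clause, and an occurrence that saves there. If this occurrence is positive, it is true. If it is a negative occurrence $g'$, then $g'$ does not save at the test of $\{g,g'\}$. So the positive occurrence $g$ saves there, and therefore not at its own clause. The variable is then false. In both cases the clause is satisfied. ■

**Proof of Theorem 7.1** It remains to replace the two width bounds by a single one. Write $w=(w_1,\dots,w_n)$ for all the variables of $f$. Let $h(w)=1$ if $w_j=w_{j+1}$ for every level $j$ of a test, and let $h(w)=0$ otherwise. Let $d_j=2$ on levels of tests and $d_j=1$ elsewhere.

The function $h$ has a representation with widths $d_j$, which remembers one bit where needed. Also, $H_j(h)$ contains an identity submatrix of order $d_j$, indexed by constant words. Define

$$F(a,w,b)=\begin{cases}f(w)&\text{if }a=b=0,\\ h(w)&\text{if }a=b=1,\\ 0&\text{otherwise.}\end{cases}$$

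A direct sum gives a representation of $F$ of width $N+2$, which the reduction outputs. If $f$ has a good representation, the same construction gives width at most $N+1$.

Conversely, suppose $F$ has a representation of width at most $N+1$, padded to exactly this width. At level $j$ of $w$, take the $d_j$ suffixes ending in $b=1$ that index the identity submatrix. Their vectors define a surjection $R^{N+1}\to R^{d_j}$. Its kernel is a free direct summand of rank $N+1-d_j$, and it contains the vector of every prefix beginning with $a=0$.

Fix $a=b=0$, and insert projections onto these kernels. This changes no value and gives a good representation of $f$. Claims 5 and 6 complete the proof. ■

## 8 Application to Proper Learning

We use the following result of [BTW98]. Over a fixed finite commutative ring, matrix functions are learnable from equivalence and substitution queries in polynomial time, with hypotheses that can be converted to matrix representations in polynomial time. Their time bound requires a procedure for solving linear systems, which is available over a fixed finite ring.

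**Theorem 8.1** *Let $R$ be a finite commutative ring.*

1. *If $R$ is thin, there is a polynomial time learner that outputs a tight representation of the target. Each of its hypotheses is, at every level, no wider than any representation of the target.*
2. *If $R$ is not thin, there is no polynomial time proper learner unless P = NP.*

**Proof** For the first part, run the learner of [BTW98]. When it proposes $h$, compute the sets $P_j$ and $S_j$ of Lemma 4.2 for $h$. Ask substitution queries for $f$ on every set $P_j\times S_j$. If $f$ and $h$ disagree at one of these points, give it to the learner as a counterexample.

Otherwise $H_j(f)$ and $H_j(h)$ have the same submatrix on $P_j\times S_j$. The chosen rows and columns generate all rows and columns of $H_j(h)$, so $H_j(h)$ factors through this submatrix. Hence $\rho(H_j(h))\le\rho(H_j(f))$ for every $j$. Compute a tight representation of $h$ by Theorem 5.2, and submit it as the equivalence query.

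For the second part, take an instance of Theorem 7.1. Run the proper learner with parameter $m$, stopping it if it exceeds its time bound. Answer substitution queries by evaluation and equivalence queries by Lemma 4.2. Accept exactly when it outputs an equivalent representation of width at most $m$. This decides an NP-complete problem in polynomial time. ■

## 9 Concluding Remarks

Over a thin ring, a tight representation minimizes both the largest dimension and the sum of the dimensions. The size of a matrix function in the sense of [BTW98] is then determined by the inner ranks of its Hankel matrices. Over the other finite rings, our hardness result concerns the largest dimension. We have not determined the complexity of minimizing the sum, or of minimizing automata on inputs of unbounded length.

Lemma 4.2 yields a representation whose width is within a factor $l(R)$ of the optimum, by keeping an irredundant set of rows at each level. Theorem 7.1 excludes only exact minimization. The best approximation ratio over a ring that is not thin remains open.
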